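# The Price of Decentralization in Multi-Agent Multi-Armed Bandits: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Chua, Das and Juba introduced a team bandit problem in which agents on the same arm receive the same reward and an agent must give up a pull in order to broadcast. They asked how quickly decentralized play approaches centralized play. We determine the best possible rate for large teams in the weak-signal regime. Here $m$ agents play for $T$ epochs, the means differ by $O(T^{-1/2})$, and the worst-case centralized regret has order $m\sqrt T$. For $T^{1/4}\le m\le T$, every central controller can be replaced by a decentralized protocol whose regret, communication included, is larger by at most $(m\sqrt T)^{1/3+o(1)}$ on all instances at once. The exponent $1/3$ is optimal. If broadcast times are chosen without looking at the rewards, the optimal exponent is $1/2$. Our protocol times its messages by their value of information, so timing of this kind turns a square root into a cube root.

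**Keywords:** multi-agent learning, costly communication, value of information, multi-armed bandits

## 1 Introduction

Teams of robots or software agents often have to learn while they work, and time spent talking is time taken from the work. A designer who does without a central controller would like to know what that decision costs, and when the agents should speak.

Chakraborty et al. [3] captured these questions in a multi-armed bandit (MAB) model with two distinctive features. First, an arm yields one reward per epoch however many agents pull it, so a few agents can gather all the information there is. Second, a broadcast takes the place of a pull. They proposed a rule based on the value of information (VoI), observed in experiments that it approaches a centralized benchmark, and left the rate of convergence open.

We study this rate for the best possible protocol, rather than for their particular rule. The *price of decentralization* is the additive regret that a decentralized team must concede in order to replace an arbitrary controller on every instance. The controller may be Bayes-optimal or exactly minimax, so no constant factor may be lost. We obtain the following rates, each tight up to a factor $T^{o(1)}$.

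| Benchmark | Timing of broadcasts | Price | Team sizes ($n$ arms) |
|---|---|---|---|
| Controller that sees the arms it pulls | unrestricted | $(m\sqrt T)^{1/3}$ | $T^{1/4}\le m\le T$ |
| Controller that sees the arms it pulls | independent of rewards | $(m\sqrt T)^{1/2}$ | $2n\le m\le T$ |
| Controller that sees all arms free, as in [3] | unrestricted | $\sqrt T$ | $2n\le m\le T$ |

The first row is the main result. Informally, $k$ evenly spaced reports leave a loss of order $m\sqrt T/k$, whereas $k$ reports placed where the best arm is in doubt leave $m\sqrt T/k^2$. Balancing each loss against the cost $k$ gives the two exponents. The difficulty is to prove the second estimate for every prior, when data are collected by an adaptive rule of unknown form. We do so using only the optimality of that rule.

For $m<T^{1/4}$ we fall short of a tight bound: the price lies between order $(m\sqrt T)^{1/3}$ and $T^{1/4+o(1)}$. Our agents are numbered and share a random seed, which is more coordination than [3] assumes. We make no claim of computational efficiency.

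### 1.1 Related Work

Few messages are known to suffice for the right *order* of regret. Wang et al. [13] come within a logarithmic factor of the centralized minimax regret with horizon-independent communication. Madhushani and Leonard [10] and Karpov and Zhang [8] study related tradeoffs. Wang et al. [12] attain the optimal leading term on a fixed instance with finite expected communication. These guarantees do not make the additive gap $o(m\sqrt T)$ when the means are $T^{-1/2}$ apart.

That scaling has been developed by Kuang and Wager [9], Fan and Glynn [5], and Adusumilli [1]. The last two works show that batched policies, in the sense of Perchet et al. [11], approach their sequential counterparts as the batches shrink. We know of no earlier tight additive rate for the price of decentralization in this setting.

Several of our ideas have precedents. Cube-root responses to small fixed costs are familiar from models of hysteresis [4], and an inverse-square law in the number of rounds holds for the information complexity of AND [2]. Comparing a Gaussian polynomial with its derivatives follows Kane [7]. Feeding a simulated learner from a buffer is standard in learning with delays, and the passage from priors to instances is Wald's minimax argument.

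## 2 Formal Problem Description

There are $n\ge2$ arms, $m$ agents and $T$ epochs. The rewards $r_{i,t}\sim\mathcal N(\mu_i,1)$ are independent, and everyone who pulls arm $i$ in epoch $t$ receives $r_{i,t}$. The means are
$$\mu_i=1+\theta_i/\sqrt T,\qquad \theta\in\Theta=[0,b]^n .$$
We fix $n$ and $b>0$ and take $T$ large. Constants and factors $T^{o(1)}$ depend only on $n$ and $b$. Write $\Delta_i=\max_j\mu_j-\mu_i\le b/\sqrt T$. The team's *regret* $R(\cdot,\theta)$ is $mT\max_j\mu_j$ minus its expected total reward.

A *controller* assigns every agent to an arm in every epoch, knowing the past rewards of all pulled arms. An *omniscient controller* also knows the past rewards of unpulled arms. The benchmark in [3] is of this second kind.

In a *protocol*, each agent acts on its own observations, earlier broadcasts and a shared random seed. In each epoch it either pulls an arm, or earns nothing and broadcasts its previous arm and reward. The message is usable from the next epoch. A protocol is *scheduled* if the seed alone determines which epochs contain broadcasts.

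The price of decentralization is
$$P(m,T)=\sup_{\text{controllers }\pi}\ \inf_{\text{protocols }\mathcal A}\ \sup_{\theta\in\Theta}\ \big[R(\mathcal A,\theta)-R(\pi,\theta)\big].$$
We write $P_{\rm sched}$ when $\mathcal A$ must be scheduled, and $P_{\rm omni}$ when $\pi$ may be omniscient.

## 3 Optimal Centralized Multi-Agent MAB

Fix a finitely supported prior $\nu$ on $\Theta$, and let $\mathbb E$ include the average over $\nu$. By backward induction, a deterministic controller attains the least Bayes regret $R^*$.

Give each arm $i$ a tape of independent $\mathcal N(\mu_i,1)$ entries $x_{i,1},\dots,x_{i,T}$. Each recorded observation of the arm reads its next entry. This does not change the law of any strategy.

A *sampling plan* is a process of count vectors $M(t)\in\mathbb Z^n$ with $M(0)=0$. In epoch $t$ it reads one entry from each arm in a set $A_t$, chosen as a function of the entries already read. Let $\mathcal F^M_t$ be the information read by time $t$, and put $\rho^M_t=\min_i\mathbb E[\Delta_i\mid\mathcal F^M_t]$.

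A plan defines a controller. It puts one agent on each arm of $A_t$ and all other agents on an arm attaining $\rho^M_{t-1}$, and it records only the planned observations. Its Bayes regret is
$$R(M)=\mathbb E\Big[\sum_i\Delta_iM_i(T)+\sum_{t=1}^T(m-|A_t|)\rho^M_{t-1}\Big]\ge R^*.\tag{1}$$
Let $N$ be the plan followed by the optimal controller. Moving that controller's surplus agents to the posterior best arm cannot hurt, so $R(N)=R^*$.

**Theorem 1.** *Let $m\ge n$. If two plans satisfy $M_i(t)\le M'_i(t)\le M_i(t)+\ell$ for all $i,t$, then*
$$R(M')\le R(M)+\frac{nb\ell}{\sqrt T}-(m-n)\sum_{t=0}^{T-1}\mathbb E\big[\rho^M_t-\rho^{M'}_t\big],$$
*and every term of the sum is nonnegative.*

The proof is in Appendix A. We use the theorem twice. It shows that reading ahead of the optimal plan is cheap. It also shows that reading ahead of a nearly optimal plan can teach each agent very little, since otherwise the team would beat $R^*$.

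## 4 Decentralized MAB With Short-Horizon Value-of-Information Strategy

We describe the protocol for the prior $\nu$. Let $d=2n\lceil7\log_2T\rceil$. Let $L$ be the number in $[T^{3/4},2T^{3/4})$ that equals $d$ times a power of two. Put $t_k=kL$ and $K=T/L$. Block $k$ consists of epochs $t_k+1,\dots,t_{k+1}$.

**Exploration.** Arm $i$ is read throughout block $k$ if $M_i(t_k)<N_i(t_{k-1})+2L$, and is otherwise not read in that block. Here $N$ runs on the same tapes, and $N(t_{-1})=0$. Induction on the blocks gives
$$N_i(t)\le M_i(t)\le N_i(t)+3L.\tag{2}$$
Indeed, an arm being read advances at full speed, and an idle arm already has $M_i\ge N_i(t_{k+1})$. Hence $M$ is a plan, and its choices for block $k$ are known at time $t_{k-1}$. We write $\mathcal F_t=\mathcal F^M_t$ and set $M(t)=M(T)$ for $t>T$.

**Scores.** For a count vector $c$, let $w_i(c)=T^{-1/2}\sum_{j\le c_i}(x_{i,j}-1)$. With $\tau=c/T$, the likelihood ratio of $\theta$ against $0$ is
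$$\exp\Big(\theta\cdot w-\tfrac12\sum_i\theta_i^2\tau_i\Big)=\sum_\alpha\frac{\theta^\alpha}{\alpha!}H_\alpha(w,\tau),\tag{3}$$
which defines the Hermite polynomials $H_\alpha$. Let $D$ be the least nonnegative integer with $b^2\sum_{j>D}(nb^2)^j/j!\le T^{-8}$. Then $D=O(\ln T/\ln\ln T)$. Define
$$q_i(c)=\sum_{|\alpha|\le D}\frac{\mathbb E[\theta_i\theta^\alpha]}{\alpha!}H_\alpha(w(c),c/T),\qquad \Psi(c)=\max_iq_i(c).$$
Apart from truncation, the score $q_i$ is the posterior mean of $\theta_i$ times a positive factor common to all arms. The *leader* is the lowest-numbered arm of maximal score.

**Value-of-information criterion.** Let $\mathbb E_0$ denote expectation under $\theta=0$. For an interval $I=[s,s+h]$ inside a block, define
$$G(I)=\mathbb E_0[\Psi(M(s+h))\mid\mathcal F_s]-\Psi(M(s)),\qquad \mathrm{VoI}(I)=\frac{mh}{\sqrt T}\,G(I).$$
Start with the intervals $[t_k,t_{k+1}]$, and recursively halve each interval that has $h>d$ and $\mathrm{VoI}(I)>1$. The left endpoints of the final intervals are the *report times*. The information at one report time determines the next, which is at least $d$ epochs later.

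The rule of [3] credits a message with its effect over the whole remaining horizon. Ours credits it only over the current interval, because another report will follow.

**Exploitation and message broadcasting.** A report at time $s$ publishes the data read so far and takes $d$ epochs to deliver. Agents who are neither reading nor reporting pull the leader of the last delivered report, or initially the leader at time $0$.

Two crews of $n$ agents exchange roles at each report time. Member $i$ of the active crew reads arm $i$ when the plan requires. Members of the outgoing crew take turns sending the sums they recorded. An agent sends a bit by pulling arm 1 or arm 2 and then broadcasting, so messages have exactly the format of [3].

**Theorem 2.** *For $2n\le m\le T$,*
$$P(m,T)\le T^{o(1)}\Big((m\sqrt T)^{1/3}+T^{1/4}\Big),\qquad P_{\rm sched}(m,T)=O\Big((m\sqrt T)^{1/2}\ln T\Big).$$

*Proof sketch.* Apart from a small delay term, each final interval loses at most one unit, so it suffices to count reports. Within a block the plan is fixed. Score differences are then low-degree Gaussian polynomials, and these rarely lie close to a sign change. Consequently, a block of value $v$ is split only about $v^{1/3}$ times.

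Across blocks, an adaptive plan might keep the leading scores nearly tied. We compare its data with what the team would have seen had it recently read every arm. Those data rarely produce a near tie. Frequent near ties under the plan would therefore make the missing data valuable, contrary to Theorem 1. Appendix B gives the complete proof. ∎

## 5 Worst-Case Evaluation

The next result shows that these rates cannot be improved, even with messages of arbitrary content and even by making use of silence.

**Theorem 3.** *There is $c>0$ such that, for $2\le m\le T$,*
$$P(m,T)\ge c\,(m\sqrt T)^{1/3},\qquad P_{\rm sched}(m,T)\ge c\,(m\sqrt T)^{1/2},\qquad P_{\rm omni}(m,T)\ge c\sqrt T .$$

*Proof sketch.* Let one arm be uncertain and the others known. A good team must keep sampling the uncertain arm. Among windows of length about $h$, roughly $\sqrt{T/h}$ begin with that arm narrowly behind. An agent who stays on it in such a window loses reward, and an agent who leaves cannot tell whether it has recovered. So each of these windows costs a broadcast or about $mh^{3/2}/T$ in reward. Appendix C gives the complete proof. ∎

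The first two rows of the table now follow, since $(m\sqrt T)^{1/3}\ge T^{1/4}$ when $m\ge T^{1/4}$.

For the third row, a controller can imitate an omniscient one by moving at most $n$ agents so that every arm is pulled. Hence $P_{\rm omni}\le nb\sqrt T+P\le T^{1/2+o(1)}$. Per agent and per epoch, which is the normalization of [3], the optimal rate of convergence to an omniscient benchmark is therefore $T^{-1/2+o(1)}/m$.

## 6 Conclusion

With weak signals, a large team can dispense with its controller at a cost equal to the cube root of the worst-case centralized regret. Achieving this requires timing messages according to the data, and a short-horizon VoI rule suffices. The exponent for $m<T^{1/4}$ remains open, because our protocol spends about $T^{1/4}$ reports on deciding when to pause and resume exploration. Means that range over a fixed interval, and the dependence on $n$, also remain to be treated.

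## Appendix A: Proof of Theorem 1

Write $\rho=\rho^M$ and $\rho'=\rho^{M'}$. Since $M\le M'$, we have $\mathcal F_t^M\subseteq\mathcal F_t^{M'}$. By Jensen's inequality, $\mathbb E[\rho'_t\mid\mathcal F^M_t]\le\rho_t$, and $\rho'$ is a nonnegative supermartingale.

Let $u_t=\sum_i(M_i'(t)-M_i(t))\ge0$, which is $\mathcal F^{M'}_{t-1}$-measurable. By (1), $R(M')-R(M)$ is the expectation of
$$\sum_i\Delta_i\big(M_i'(T)-M_i(T)\big)-\sum_{t=1}^T(m-|A_t|)(\rho_{t-1}-\rho'_{t-1})-\sum_{t=1}^T(u_t-u_{t-1})\rho'_{t-1}.$$
The first sum is at most $nb\ell/\sqrt T$. In the second, $m-|A_t|$ is $\mathcal F^M_{t-1}$-measurable and at least $m-n$. The third equals $u_T\rho'_T+\sum_tu_t(\rho'_{t-1}-\rho'_t)$, which has nonnegative expectation. ∎

## Appendix B: Proof of Theorem 2

We use Gaussian hypercontractivity [6]: a polynomial $f$ of degree at most $j$ in independent Gaussians satisfies $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for $r\ge2$. Taking $r=4$ and applying Hölder's inequality gives
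$$\|f\|_2\le3^j\|f\|_1.\tag{4}$$

**Step 1: From priors to instances.** Suppose that every finitely supported prior admits a protocol of Bayes regret at most $R^*+U$. We claim that $P\le U+O(1)$.

The laws of the reward table under $\theta$ and $\theta'$ are within $\|\theta-\theta'\|_2/2$ in total variation. All regret functions are therefore $O(mT)$-Lipschitz, and it suffices to consider a finite net of mesh $1/(mT)$.

Fix $\pi$. The vectors $(R(\mathcal A,\theta)-R(\pi,\theta))_\theta$, indexed by the net, form a convex set, because the seed can mix protocols. If none had all coordinates below $U+1$, a separating hyperplane would give a prior contradicting the supposition. The same argument applies to scheduled protocols. From now on $\nu$ is fixed.

**Step 2: Implementing reports.** A crew member clips its recorded sum to $[-T^2,T^2]$ and rounds it down to a multiple of $T^{-4}$. This takes at most $\lceil7\log_2T\rceil$ bits, so the crew finishes in $d$ epochs.

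For each nonempty batch, all agents add the same uniform variable on $[0,T^{-4})$ to the reported sum. The result is within $O(T^{-4})$ in total variation of the true sum, whose Gaussian density has variation less than one. Using the seed, they then draw individual entries from the conditional law of Gaussian samples given their sum. That law does not depend on $\mu_i$.

The reconstructed entries serve as the tapes. There are at most $nT$ sums, so their joint law is within $O(T^{-3})$ of the ideal one. This changes the regret by $O(1)$. We may therefore analyze exact reports and charge $(1+b)d$ for each.

**Step 3: Regret in terms of reports.** Given the information read by any plan, the unread entries are independent with their original law. Under $\mathbb E_0$, each $H_\alpha$ is a martingale in each count. The same holds for the scores and their derivatives $\partial^\alpha q_i$ with respect to $w$.

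Let $Q_i$ be the untruncated score. By orthogonality and the choice of $D$, $\|Q_i-q_i\|_2\le T^{-4}$ at $c=(T,\dots,T)$. Jensen's inequality gives the same bound at $M(t)$, for any plan. For an $\mathcal F^M_t$-measurable arm $J$, we have $\mathbb E\theta_J=\mathbb E_0Q_J(M(t))$. With $\bar\theta=\mathbb E\max_i\theta_i$, it follows that
$$\sqrt T\,\mathbb E\Delta_J=\bar\theta-\mathbb E_0q_J(M(t))+O(T^{-4}),\qquad \sqrt T\,\mathbb E\rho^M_t=\bar\theta-\mathbb E_0\Psi(M(t))+O(T^{-4}).\tag{5}$$
Moreover $\mathbb E_0|q_i(M(t))|\le b+1$, and $\Psi(M(t))$ is a submartingale whose mean grows by at most $b+1$ in total.

Let $J_s$ be the leader at the last report time not after $s$. Shifting these choices by $d$ epochs costs at most $mdb/\sqrt T$. So, before report costs, the protocol's Bayes regret exceeds $R(M)$ by at most
$$\frac{mdb}{\sqrt T}+\frac m{\sqrt T}\sum_{s<T}\mathbb E_0\big[\Psi(M(s))-q_{J_s}(M(s))\big]+O(1).$$
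Whether an interval $I$ is final is known at its left endpoint. Given that information, its contribution to the middle term is at most $\mathrm{VoI}(I)$. This is at most one unless $I$ has length $d$, and all intervals of length $d$ together contribute at most $(b+1)md/\sqrt T$.

Let $Y\le T$ be the number of final intervals. The likelihood ratio of the full tapes is at most $\exp(b\sum_i|w_i|)$, which is $e^{O(\sqrt{\ln T})}$ except with Bayes probability $1/T$. Hence $\mathbb EY\le T^{o(1)}\mathbb E_0Y+1$. By (2) and Theorem 1, $R(M)\le R^*+3nbL/\sqrt T$. The protocol's Bayes regret is therefore at most
$$R^*+T^{o(1)}\big(T^{1/4}+m/\sqrt T+\mathbb E_0Y\big).\tag{6}$$
As $m\le T$, we have $m/\sqrt T\le(m\sqrt T)^{1/3}$. Also, $Y$ is $\lceil K\rceil=O(T^{1/4})$ plus the number of splits. It remains to count the splits under $\theta=0$.

**Step 4: Splits within a block.** Call $c$ *$\varepsilon$-regular along a set of arms $A$* if every difference $p=q_i-q_j$ satisfies $|\partial^\alpha p(c)|\le\varepsilon^{-|\alpha|}|p(c)|$ for all $\alpha$ supported on $A$. Put
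$$\varepsilon_h=\sqrt{h/T}\,\ln T,\qquad \xi_t=T^{-8}\sum_i\big(\Psi(M(t))-q_i(M(t))\big),$$
so that $\mathbb E_0\xi_t=O(T^{-8})$. Lemmas 1 and 2, used below, are proved at the end of this appendix.

Let $A$ be the arms read in block $k$, and let $G_k=G([t_k,t_{k+1}])$. Fix a dyadic length $h$, and consider the intervals $I=[s,s+h]$ with $s=t_k+jh<T$ and $0\le j<L/h$.

If $M(s)$ is $\varepsilon_h$-regular along $A$, Lemma 2 with $\Gamma=0$ gives $G(I)\le\xi_s$. A split requires $G(I)>T^{-2}$. By Markov's inequality, regular intervals therefore cause $O(1)$ expected splits over all blocks and lengths.

Given $\mathcal F_{t_k}$, the expected number of other splits of length $h$ in this block obeys two bounds:

- It is at most $T^{o(1)}\sqrt{L/h}$, because for $j\ge1$ Lemma 1 bounds the probability of irregularity by $T^{o(1)}/\sqrt j$.
- It is at most $mhG_k/\sqrt T$ by Markov's inequality, because the conditional expectations of the $G(I)$ sum to $G_k$.

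Take the geometric mean with weights $2/3$ and $1/3$, which eliminates $h$. Summing over the $O(\ln T)$ lengths and all blocks gives
$$\mathbb E_0[\#\text{splits}]\le O(1)+T^{o(1)}\Big(\frac{m\sqrt T}{K}\Big)^{1/3}\sum_k\mathbb E_0G_k^{1/3}.\tag{7}$$

**Step 5: A nearly optimal plan rarely stays near a tie.** For $t_k\le t<t_{k+1}$, let
$$g_t=\mathbb E_0[\Psi(M(t_{k+2}))\mid\mathcal F_t]-\Psi(M(t)).$$
The vector $M(t_{k+2})$ is $\mathcal F_t$-measurable. Let $g$ denote $g_t$ for an independent uniform $t\in\{0,\dots,T-1\}$. Then $\mathbb E_0g=O(1/K)$. Since $\mathbb E_0[G_{k+1}\mid\mathcal F_t]\le g_t$, Jensen's inequality gives
$$\sum_k\mathbb E_0G_k^{1/3}\le O(1)+K\,\mathbb E_0g^{1/3}.\tag{8}$$

Fix an integer $\ell\in[L,T]$. For each $t$, put $s=\max(0,t-\ell)$ and
$$\hat c_i=M_i(s)+t-s,\qquad \Gamma_t=\mathbb E_0[\Psi(\hat c)\mid\mathcal F_t]-\Psi(M(t)).$$
These are the counts that would result from reading every arm since time $s$. The process $M_i'(t)=\min(t,M_i(t)+\ell)$ is a plan, and $M(t)\le\hat c\le M'(t)$. Apply Theorem 1, using $R(M')\ge R^*\ge R(M)-3nbL/\sqrt T$ and $m-n\ge m/2$. With (5), this gives
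$$\sum_{t<T}\mathbb E_0\Gamma_t\le\sum_{t<T}\mathbb E_0\big[\Psi(M'(t))-\Psi(M(t))\big]=O(\ell/m).\tag{9}$$

Let $\varepsilon=\varepsilon_{2L}$, and let $U_t$ be the event that $\hat c$ is not $2\varepsilon$-regular along all arms. Given $\mathcal F_s$, the vector $\hat c$ is fixed and the $w_i(\hat c)$ are independent with variance $(t-s)/T$. Lemma 1 gives $\Pr_0(U_t)\le T^{o(1)}\sqrt{L/\min(t,\ell)}$ for $t\ge1$. Hence
$$\frac1T\sum_{t<T}\Pr\nolimits_0(U_t)\le T^{o(1)}\sqrt{L/\ell}.\tag{10}$$

We claim that
$$\Pr\nolimits_0(U_t\mid\mathcal F_t)\le 9^{-D}/4\quad\Longrightarrow\quad g_t\le n\Gamma_t+\xi_t.\tag{11}$$
To see this, condition on $\mathcal F_t$, let $J$ be the leader at $M(t)$, and take $p=q_i-q_J$. Each $Z_\alpha=\partial^\alpha p(\hat c)$ is a polynomial of degree at most $D$ in the unread entries, with mean $\partial^\alpha p(M(t))$. Split according to $U_t$, and use Cauchy–Schwarz and (4):
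$$\|Z_\alpha\|_1\le(2\varepsilon)^{-|\alpha|}\|Z_0\|_1+\tfrac12\,3^{-D}\|Z_\alpha\|_2\le(2\varepsilon)^{-|\alpha|}\|Z_0\|_1+\tfrac12\|Z_\alpha\|_1 .$$
Thus $|\partial^\alpha p(M(t))|\le\varepsilon^{-|\alpha|}\|Z_0\|_1$ for $\alpha\ne0$.

Next, $Z_0^+\le\Psi(\hat c)-q_J(\hat c)$, whose conditional mean is $\Gamma_t$. Since $p(M(t))\le0$, we get $\|Z_0\|_1\le|p(M(t))|+2\Gamma_t$. Lemma 2 now proves (11).

Because $9^D=T^{o(1)}$, (9)–(11) and Markov's inequality give, for $T^{-2}\le a\le1$,
$$\Pr\nolimits_0(g>a)\le T^{o(1)}\Big(\sqrt{L/\ell}+\frac{\ell}{mTa}\Big).$$
Take $\ell$ to be the integer in $[L,T]$ nearest to $L^{1/3}(mTa)^{2/3}$. This yields
$$\Pr\nolimits_0(g>a)\le T^{o(1)}\big((mKa)^{-1/3}+K^{-1/2}\big).$$
If the target value is below $L$, the bound is trivial. If it is above $T$, the term $K^{-1/2}$ covers it.

We also have $\Pr_0(g>a)=O(1/(Ka))$. Since $\min(x+y,z)\le x+y^{2/3}z^{1/3}$,
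$$\Pr\nolimits_0(g>a)\le T^{o(1)}a^{-1/3}\big((mK)^{-1/3}+K^{-2/3}\big).$$
Integrate against $\frac13a^{-2/3}\,da$ over $[T^{-2},1]$. The remaining ranges of $a$ contribute at most $T^{-2/3}+\mathbb E_0g$. Therefore
$$\mathbb E_0g^{1/3}\le T^{o(1)}\big((mK)^{-1/3}+K^{-2/3}\big).\tag{12}$$

**Step 6: Conclusion.** By (7), (8) and (12), the expected number of splits is at most
$$T^{o(1)}\big((K\sqrt T)^{1/3}+(m\sqrt T)^{1/3}\big).$$
Since $K\le T^{1/4}$, the bound on $P$ follows from (6) and Step 1.

For $P_{\rm sched}$, take instead $L=\lceil T^{3/4}/\sqrt m\rceil\ge d$ and never split. Broadcasts then occur at fixed epochs. Steps 2 and 3 bound the excess Bayes regret by $O(mL/\sqrt T+dT/L)$, which is $O((m\sqrt T)^{1/2}\ln T)$. ∎

**Lemma 1.** *Fix $c$. Suppose the $w_i(c)$, $i\in A$, are independent Gaussians of variance $v$ and the other coordinates are fixed. Then $c$ fails to be $\varepsilon$-regular along $A$ with probability at most $n^3(D+1)^{n+2}\varepsilon/\sqrt v$.*

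*Proof.* A nonzero univariate polynomial $f$ of degree at most $D$ satisfies $f'(x)/f(x)=\sum_z1/(x-z)$, summed over its complex roots. Thus $|f'(x)|>|f(x)|/\varepsilon$ forces $x$ to lie within $D\varepsilon$ of a root. For Gaussian $x$ of variance $v$, this has probability at most $D^2\varepsilon/\sqrt v$. For $f\equiv0$ the event is empty.

Apply this to each $\partial^\alpha(q_i-q_j)$ in each variable of $A$, conditioning on the other variables. There are at most $n^3(D+1)^n$ events. Outside their union, each differentiation multiplies the absolute value by at most $1/\varepsilon$. ∎

**Lemma 2.** *Let $c=M(t)$, with leader $J$. Let $c'\ge c$ be $\mathcal F_t$-measurable, with $c'_i\le c_i+h$ on $A$ and $c'_i=c_i$ elsewhere. Suppose $\Gamma\ge0$ and every $p=q_i-q_J$ satisfies*
$$|\partial^\alpha p(c)|\le\varepsilon_h^{-|\alpha|}\big(|p(c)|+2\Gamma\big)$$
*for all nonzero $\alpha$ supported on $A$. Then $\mathbb E_0[\Psi(c')\mid\mathcal F_t]-\Psi(c)\le n\Gamma+\xi_t$.*

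*Proof.* Condition on $\mathcal F_t$ and put $\Lambda=|p(c)|+2\Gamma$. The generating function (3) is multiplicative in $(w,\tau)$, so
$$p(c')-p(c)=\sum_{\alpha\neq0}\frac{\partial^\alpha p(c)}{\alpha!}H_\alpha\big(w(c')-w(c),(c'-c)/T\big).$$
Only $\alpha$ supported on $A$ contribute, and the Hermite factor has $L^2$ norm at most $\sqrt{\alpha!}\,(h/T)^{|\alpha|/2}$. With $r=4\log_2T$, hypercontractivity gives, for large $T$,
$$\|p(c')-p(c)\|_r\le\Lambda\sum_{\alpha\ne0}(\sqrt r/\ln T)^{|\alpha|}\le\Lambda/16 .$$
Hence $\mathbb E_0(|p(c')-p(c)|-\Lambda/4)^+\le\Lambda4^{-r}=\Lambda T^{-8}$. As $p(c)\le0$ and $\Lambda/4-|p(c)|\le\Gamma/2$, we obtain $\mathbb E_0\,p(c')^+\le\Gamma+T^{-8}|p(c)|$.

Finally, $\mathbb E_0q_J(c')=\Psi(c)$ and $\Psi(c')-q_J(c')\le\sum_i(q_i(c')-q_J(c'))^+$. Summing over $i$ proves the lemma. ∎

## Appendix C: Proof of Theorem 3

Let $\delta=\min(b/2,1)/\sqrt T$. Arms $2,\dots,n$ have mean $1+\delta$. Arm 1 has mean $1$ or $1+2\delta$, with equal probability. We bound the Bayes gap between any protocol and the optimal controller. The gap on one of the two instances is at least as large.

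**Step 1: Decomposing the gap.** Let $X_t=\sum_{s\le t}(r_{1,s}-1-\delta)$, and let $S_t$ be the same sum restricted to epochs in which someone pulled arm 1. Given the team's pooled history, the expected advantage of arm 1 is $a(S_t)=\delta\tanh(\delta S_t)$.

Let $V_k(S)$ be a controller's optimal total advantage over the known arms, with $k$ epochs left. Then $V_0=0$ and
$$V_k(S)=\max\big\{V_{k-1}(S),\ \max(a,ma)+\mathbb EV_{k-1}(S')\big\},$$
where $a=a(S)$ and $S'$ is the state after one more sample.

Suppose $y_t$ agents pull arm 1 in epoch $t$, and put $k=T-t+1$. Define
$$e_t=V_k(S_{t-1})-y_ta(S_{t-1})-\mathbb E[V_{k-1}(S_t)\mid\text{past and seed}]\ge0.$$
If $B$ is the number of broadcasts, telescoping shows that the gap equals $\mathbb E[\sum_te_t+(1+\delta)B]$.

Let $\mathbb E_*$ refer to the instance with all means $1+\delta$, under which $X$ is a standard Gaussian random walk. The Bayes law has density $\cosh(\delta X_T)e^{-T\delta^2/2}\ge e^{-1/2}$ with respect to this one. Writing $\mathcal E=\mathbb E_*\sum_te_t$, we obtain
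$$\text{gap}\ge e^{-1/2}\big(\mathcal E+\mathbb E_*B\big).\tag{13}$$

When $y_t\ge1$, the recursion gives
$$e_t\ge(m-y_t)a^++(y_t-1)a^-.\tag{14}$$
We also claim that, for some constant $c_0>0$,
$$e_t\ge c_0m/\sqrt T\qquad\text{if } y_t=0,\quad t\le T/2,\quad |S_{t-1}|\le c_0\sqrt T.\tag{15}$$

In this case $e_t=V_k-V_{k-1}$. Run the optimal policy for $k-1$ epochs, and then send everyone to the posterior best arm. Since $a^+$ is a submartingale, the last epoch earns at least as much in expectation as any earlier one. So $V_k-V_{k-1}\ge V_{k-1}/T$.

To bound $V_{k-1}$, let everyone pull arm 1 for $j=\lfloor T/4\rfloor$ epochs and then follow the resulting posterior for $j$ epochs. This earns $mj(a+\mathbb Ea_j^+)$, where $a_j$ is the updated advantage. From any $|S|\le\sqrt T$, the updated state exceeds $\sqrt T$ with probability bounded below, so $\mathbb Ea_j^+=\Omega(\delta)$. Meanwhile $|a|\le c_0\delta$. Taking $c_0$ small proves (15).

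**Step 2: Mistakes in silent windows.** Fix an integer $1\le h\le T^{3/4}$ and a small constant $\kappa\le1/2$. Let $W=\lfloor\kappa T/(5h)\rfloor-1$. For $1\le j\le W$, window $j$ consists of epochs $5hj+1,\dots,5h(j+1)$. Call it *open* if $X_{5hj}\in[-3\sqrt h,-2\sqrt h]$.

Window $j$ is open with probability $\Theta(j^{-1/2})$. Windows $j<j'$ are both open with probability $O((j(j'-j))^{-1/2})$. Hence the number $F$ of open windows satisfies $\mathbb E_*F=\Omega(\sqrt W)$ and $\mathbb E_*F^2=O(W)$, with absolute constants.

Condition on the seed, the rewards of the known arms, and everything before an open window. An agent's *silent strategy* is what it would do in the window if it heard no further broadcasts. It depends only on the rewards of arm 1 that this agent pulls.

Form $\lfloor m/2\rfloor$ disjoint pairs of agents. A pair makes a *mistake* in epoch $t$ in either of two cases:

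- $X_{t-1}\le-\sqrt h$ and both silent strategies pull arm 1.
- $X_{t-1}\ge\sqrt h$ and at least one of them does not.

We claim that each pair makes $\Omega(h)$ mistakes in expectation, with an absolute constant.

With probability at least an absolute $p_0>0$, the walk stays in $[-4\sqrt h,-\sqrt h]$ throughout the window. Suppose the pair's expected number of mistakes is below $p_0h/2$. Then, with probability at least $p_0/2$, the walk stays in this range and there are fewer than $h$ mistakes. On that event one of the two agents is off arm 1 in at least $2h$ epochs. So, for a fixed member of the pair, the probability is at least $p_0/4$ that the walk stays in the range and that member is off arm 1 at least $2h$ times.

Now add $5/\sqrt h$ to the reward of arm 1 in the first $h$ epochs in which this member does not pull it. The member's behavior is unchanged. On the event just described, the modified walk is afterwards at least $\sqrt h$, so the pair makes at least $h$ mistakes.

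The modification is a predictable Gaussian drift whose squares sum to at most $25$. Its likelihood ratio therefore has second moment at most $e^{25}$. By Cauchy–Schwarz, the unmodified probability of at least $h$ mistakes is at least $(p_0/4)^2e^{-25}$. This proves the claim.

**Step 3: From mistakes to regret.** Let $\mathcal B$ be the event that $|X_t|>c_0\sqrt T/2$ or $|X_t-S_t|>\sqrt h/2$ for some $t\le\kappa T$.

Stop the martingale $X-S$ when $|S|$ first exceeds $c_0\sqrt T$, or at time $\lfloor\kappa T\rfloor$. Its variance is the expected number of epochs up to that time with $y_t=0$. By (15), this is at most $\mathcal E\sqrt T/(c_0m)$. If both bounds defining $\mathcal B$ hold up to the stopping time, early stopping cannot occur, because $\sqrt h\le c_0\sqrt T$. Kolmogorov's maximal inequality therefore gives
$$\Pr\nolimits_*(\mathcal B)\le\frac{4\kappa}{c_0^2}+\frac{4\mathcal E\sqrt T}{c_0mh}.\tag{16}$$

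Consider an open window without broadcasts, outside $\mathcal B$. There the agents follow their silent strategies. At a mistake, $S_{t-1}$ has the sign of $X_{t-1}$, and $|a(S_{t-1})|=\Omega(\sqrt h/T)$. By (14) and (15), an epoch in which $f$ pairs make mistakes has $e_t=\Omega(f\sqrt h/T)$.

Let $F_B$ count the open windows that contain a broadcast. A pair makes at most $5h$ mistakes per window, and $\mathbb E_*[F\mathbf 1_{\mathcal B}]=O(\sqrt{W\Pr_*(\mathcal B)})$. Hence, with absolute constants $c_1,C_1>0$,
$$\mathcal E\ge c\,\frac{mh^{3/2}}{T}\Big(c_1\sqrt W-5\,\mathbb E_*F_B-C_1\sqrt{W\Pr\nolimits_*(\mathcal B)}\Big).$$
Choose $\kappa$ small. If $\mathcal E$ is below a small multiple of $mh/\sqrt T$, then (16) makes the last term at most $c_1\sqrt W/3$. Since $W=\Theta(T/h)$, we conclude that
$$\mathcal E=\Omega(mh/\sqrt T)\qquad\text{or}\qquad\mathbb E_*F_B=\Omega(\sqrt{T/h}).\tag{17}$$

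**Step 4: Conclusion.** For an arbitrary protocol, $F_B\le B$. Take $h=\lceil(T/m)^{2/3}\rceil$. By (13), either alternative in (17) gives a gap of $\Omega((m\sqrt T)^{1/3})$.

For a scheduled protocol, the windows containing broadcasts are independent of $X$. Hence $\mathbb E_*F_B=O(\mathbb E_*\sum_{j\le B}j^{-1/2})=O(\sqrt{\mathbb E_*B})$. The gap is then $\Omega(\min(mh/\sqrt T,\,T/h))$. Taking $h=\lceil T^{3/4}/\sqrt m\rceil$ gives $\Omega((m\sqrt T)^{1/2})$.

Finally, an omniscient controller can earn the advantage $m\,\mathbb Ea(X_{t-1})^+$ in epoch $t$. By Jensen's inequality this is at least $m\,\mathbb Ea(S_{t-1})^+$. An ordinary controller earns at most $\mathbb E[ma(S_{t-1})^+-a(S_{t-1})^-\mathbf 1_{y_t\ge1}]$.

The optimal ordinary controller has $e_t=0$. By (15), it samples arm 1 as long as $t\le T/2$ and $|S|\le c_0\sqrt T$. With probability bounded below, $X$ stays in that range until time $T/2$ and lies below $-c_0\sqrt T/2$ throughout $[T/4,T/2]$. This controller therefore trails the omniscient one by $\Omega(\sqrt T)$, and by (13) so does every protocol. ∎
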